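\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Bd}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\title{Minimax Rates for Finite Mixtures of Unbounded Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mixtures of $K$ translates of a density with a pole $|x|^{-\alpha}$, $0<\alpha<1$. Lecestre showed that $\rho$-estimators have a squared Hellinger risk of order at most $K\log n/n$ on such models. We determine the minimax risk up to constants, for all $n$ and all $2\le K\le\infty$, when the locations lie in a suitable bounded interval. For a fixed $K$, the logarithm is necessary if and only if the density is not square integrable, that is $\alpha\ge1/2$. For $\alpha<1/2$ the exact rate is $K\log\log n/n$. One robust estimator attains all the rates without knowing $K$. The proofs rest on a two-sided formula for the Hellinger distance between arbitrary mixtures. For the density studied by Lecestre, we also treat unrestricted locations. His two-component model has the same transition at $\alpha=1/2$, while with four components the logarithm is necessary for every $\alpha$.
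\end{abstract}

\section{Introduction}

A finite translation mixture has a density of the form
\begin{equation}\label{eq:mix}
x\mapsto\sum_{k=1}^K w_kf(x-z_k),
\end{equation}
where the emission density $f$ is known and the weights and locations are not. When $f$ is unbounded, the likelihood is unbounded too, and when $f\notin L_2$ least squares cannot be used either. Lecestre \cite{Lecestre} showed that the $\rho$-estimators of Baraud, Birg\'e \& Sart \cite{BBS,BB} overcome both obstacles. His main example is
\[
s_\alpha(x)=\frac{1-\alpha}{2|x|^\alpha}\,\ind_{0<|x|\le1},\qquad 0<\alpha<1,
\]
for which his Theorem 1 bounds the squared Hellinger risk by $CK\log n/n$. The proof uses only the VC-index of the translation family, so the bound is the same for all $\alpha$. We ask whether the strength of the pole really has no effect on the difficulty of estimating the mixture.

Bounds without a logarithm are known in other situations. Gassiat \& van Handel \cite{GvH} proved that mixtures of a smooth density have a local entropy of order $K$ around a fixed mixture, with constants depending on that mixture. Doss \emph{et al.} \cite{DWYZ} obtained the parametric rate for Gaussian mixtures with bounded means and fixed $K$. Compton \emph{et al.} \cite{CLMQZ} removed the logarithm when the components are known and only the weights are estimated. None of these results covers (\ref{eq:mix}) with an unbounded $f$, and the general minimum distance estimators of Compton \& Li \cite{CL} carry logarithmic factors. A single translate is classical, see Ibragimov \& Has'minski\u{\i} \cite{IH}. For $K\ge2$ we know of no upper bound better than that of \cite{Lecestre}, and of no lower bound beyond the parametric one.

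We find a transition at $\alpha=1/2$. For bounded locations and $K$ at most a small power of $n$, the minimax risk is of order
\[
\frac{K\log\log n}{n}\quad\text{if }\alpha<\frac12,\qquad\qquad\frac{K\log n}{n}\quad\text{if }\alpha\ge\frac12 .
\]
Theorem \ref{th:minimax} gives the order for every $K$, up to and including arbitrary mixing distributions. The transition has a simple explanation. If $f\notin L_2$, a light component is mostly visible near its pole, and this pole can hide at polynomially many places. If $f\in L_2$, it is mostly visible at the scale of its distance to the other components. Only the order of magnitude of this distance matters, which leaves about $\log n$ possibilities.

The closest earlier results concern Gaussian regression. Gao, Han \& Zhang \cite{GHZ} found the rate $k\log\log(16n/k)/n$ for monotone signals with $k$ steps, and Shen, Han \& Han \cite{SHH} found transitions between $\log\log n$ and $\log n$ for splines with free knots. We borrow from them the idea of hiding a perturbation at one of many dyadic scales. An iterated logarithm also governs the likelihood ratio in Gaussian mixtures with an unbounded mean \cite{Hartigan,LS}. Our problem has two further difficulties. A pole is felt at a distance, so that a mixture cannot be cut into simple pieces. Moreover the Hellinger distance behaves like an $L_2$-distance whose weight is singular and depends on the mixtures being compared. We use the fact that all these weights satisfy Muckenhoupt's condition with the same constant. This gives an explicit equivalent of the Hellinger distance (Theorem \ref{th:formula}), and then a local entropy bound which is uniform over the model and linear in $K$ (Proposition \ref{prop:entropy}).

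Section \ref{sec:frame} sets the framework. Section \ref{sec:main} presents the estimator, the minimax rates and the geometric results behind them. Section \ref{sec:line} deals with mixtures of $s_\alpha$ on the whole line. All proofs are in the appendix, whose last section contains those of the lemmas.

\section{The statistical framework}\label{sec:frame}

The observations $X_1,\dots,X_n$, $n\ge3$, are independent real random variables with distributions $P_1^*,\dots,P_n^*$. We write $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ and, for a model $\Q$,
\[
\mathbf h^2(\mathbf P^*,Q)=\sum_{i=1}^nh^2(P_i^*,Q),\qquad \mathbf h^2(\mathbf P^*,\Q)=\inf_{Q\in\Q}\mathbf h^2(\mathbf P^*,Q).
\]
The minimax risk refers to i.i.d. observations and arbitrary estimators:
\[
R_n(\Q)=\inf_{\hat P}\sup_{P\in\Q}\E_{P^{\otimes n}}\big[h^2(P,\hat P)\big].
\]

Fix $\alpha\in(0,1)$, $L>0$ and a probability density $f$ on $\R$, with the convention $f(0)=0$. Let $\G_K$ be the set of probabilities on $[0,L]$ with at most $K$ support points, and $\G_\infty$ the set of all probabilities on $[0,L]$. For $G\in\G_\infty$, let $F_G$ be its distribution function and $P_G$ the distribution with density $p_G=f*G$. Our models are
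\[
\Q_K=\{P_G;\ G\in\G_K\},\qquad 1\le K\le\infty .
\]
The weights may be arbitrarily small and the locations arbitrarily close. The following assumption is in force throughout Section \ref{sec:main}.

\begin{assumption}\label{hyp}
One of the following holds.
\begin{itemize}
\item[(a)] $f=s_\alpha$ and $L<1$.
\item[(b)] $f(x)=|x|^{-\alpha}\phi(x)$ with $\phi$ positive and locally Lipschitz on $\R$, $f$ has bounded variation on $\{|x|\ge1\}$, and
\[
\int_{|x|\ge L+1}\frac{\operatorname{ess\,sup}_{z\in[0,L]}f'(x-z)^2}{\inf_{z\in[0,L]}f(x-z)}\,dx<\infty .
\]
\end{itemize}
\end{assumption}

Case (b) holds for every $L$ when $\phi(x)$ is proportional to $e^{-|x|}$ (the two-sided Gamma density), to $e^{-x^2}$ or to $(1+x^2)^{-1}$. Theorem \ref{th:four} shows that some restriction on $L$ is needed in case (a).

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $f$ and $L$. In particular they never depend on $n$, $K$ or the mixing distributions. Any further dependence is shown by a subscript.

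\section{Estimation on a mixture model with bounded locations}\label{sec:main}

\subsection{Construction of the estimator}

We define a critical number of components $K_n$ and, for real $1\le K\le K_n$, an effective dimension $D_n(K)\ge K$ by
\[
\begin{array}{c|c|c}
 & K_n & D_n(K)\\ \hline
\alpha<1/2 & n^{1/(3-2\alpha)} & K\log\log(16K_n/K)\\
\alpha=1/2 & n^{1/2} & K\log n\\
\alpha>1/2 & (n/\log n)^{\alpha} & K\log n
\end{array}
\]
For each integer $K\le K_n$, let $\N_K$ be a maximal subset of $\Q_K$ whose points are at mutual distances larger than $\eta_K=\sqrt{D_n(K)/n}$. Let $\N$ be the union of these finite sets. For $Q\in\N$ with density $q$, set $\mathrm{pen}(q)=\kappa\min\{D_n(K);\ Q\in\N_K\}$, where $\kappa>0$. Following \cite{BB}, let $\psi(x)=(x-1)/(x+1)$ and
\[
\mathbf T(q,q')=\sum_{i=1}^n\psi\left(\sqrt{\frac{q'(X_i)}{q(X_i)}}\right),\qquad
\mathbf\Upsilon(q)=\max_{Q'\in\N}\big[\mathbf T(q,q')-\mathrm{pen}(q')\big]+\mathrm{pen}(q),
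\]
with $0/0=1$ and $\psi(+\infty)=1$. The $\rho$-estimator $\hat P$ is a minimizer of $\mathbf\Upsilon$ over $\N$.

\subsection{The performance of the estimator}

\begin{theorem}\label{th:oracle}
There are $\kappa_0=\kappa_0(f,L)\ge1$ and a numerical constant $C$ such that, for $\kappa\ge\kappa_0$, all $P_1^*,\dots,P_n^*$ and all $\xi>0$, with probability at least $1-e^{-\xi}$,
\[
\mathbf h^2(\mathbf P^*,\hat P)\le C\Big[\min_{1\le K\le K_n}\big\{\mathbf h^2(\mathbf P^*,\Q_K)+\kappa D_n(K)\big\}+\xi\Big].
\]
\end{theorem}

The estimator therefore has the same robustness as that of \cite{Lecestre}. For instance, contaminating a proportion $\epsilon$ of the data adds at most $C\epsilon$ to the bound on the squared Hellinger loss. Our main result says that the complexity term is of the right order.

\begin{theorem}\label{th:minimax}
For all $n\ge3$ and $2\le K\le\infty$,
\[
R_n(\Q_K)\asymp\frac{D_n(K\wedge K_n)}{n}.
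\]
The estimator $\hat P$ with $\kappa=\kappa_0$ attains this order for all $K$ simultaneously.
\end{theorem}

For $\alpha\ge1/2$ and $2\le K\le K_n$, the bound of \cite{Lecestre} is thus optimal, logarithm included. For $\alpha<1/2$ it is too large by a factor of at least $c\log n/\log\log n$, and the iterated logarithm itself fades as $K$ approaches $K_n$. Beyond $K_n$, knowing the number of components is of no help:
\[
R_n(\Q_\infty)\asymp
\begin{cases}
n^{-(2-2\alpha)/(3-2\alpha)},&\alpha<1/2,\\
n^{-1/2}\log n,&\alpha=1/2,\\
(\log n/n)^{1-\alpha},&\alpha>1/2.
\end{cases}
\]
The first line is the usual rate for smoothness $1-\alpha$. The other two are slower than that rate. For $\alpha<1/2$ our proof uses the discretization of the model, and we do not claim that the estimator of \cite{Lecestre} attains the iterated logarithm.

\subsection{The geometry of the model}

For $j\ge0$ and $k\in\mathbb Z$, let $x_{jk}=k2^{-j}$ and $\varphi_{jk}(x)=(1-|2^jx-k|)_+$. We call $(j,k)$ a \emph{node} of level $j$ if $\varphi_{jk}$ does not vanish identically on $[0,L]$. There are at most $L2^j+2$ nodes of level $j$. For $\Lambda\in\G_\infty$ and a signed measure $\nu$ on $[0,L]$, set
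\[
\omega^\Lambda_j(x)=1+\int\frac{\Lambda(dz)}{(|x-z|+2^{-j})^\alpha},\qquad
\gamma^\Lambda_{jk}=\frac{2^{-j(1-2\alpha)}}{\omega^\Lambda_j(x_{jk})},\qquad
\En_\Lambda(\nu)=\sum_{j,k}\gamma^\Lambda_{jk}\,\nu(\varphi_{jk})^2 .
\]
In case (a), the jumps of $s_\alpha$ at $\pm1$ contribute a second term,
\[
\Bd(G,G')=\int_0^L\Big[\big(\sqrt{F_G}-\sqrt{F_{G'}}\big)^2+\big(\sqrt{1-F_G}-\sqrt{1-F_{G'}}\big)^2\Big].
\]
In case (b) we set $\Bd=0$.

\begin{theorem}\label{th:formula}
For all $G,G'\in\G_\infty$,
\[
h^2(P_G,P_{G'})\asymp\En_{(G+G')/2}(G-G')+\Bd(G,G').
\]
\end{theorem}

The threshold can be read on the factor $2^{-j(1-2\alpha)}$. When $\alpha<1/2$ and $G,G'\in\G_K$, we shall see that most of the sum is carried by $O(K)$ nodes, taken from a short list which is known once $G'$ and the order of the distance are given. This leads to the following bound.

\begin{prop}\label{prop:entropy}
Let $\alpha<1/2$, $1\le K<\infty$ and $0<\epsilon\le1$. Every subset of $\Q_K$ of Hellinger diameter at most $\epsilon$ can be split into at most
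\[
\exp\left[CK\log\log\left(16\vee\frac{K^{\alpha-1}}{\epsilon}\right)\right]
\]
sets of diameter at most $\epsilon/2$.
\end{prop}

Theorem \ref{th:formula} also gives the approximation properties of finite mixtures.

\begin{prop}\label{prop:approx}
For $G\in\G_\infty$ and $K\ge1$, there is $G'\in\G_K$ such that
\[
h^2(P_G,P_{G'})\lesssim
\begin{cases}
K^{2\alpha-2},&\alpha<1/2,\\
K^{-1}\log(eK),&\alpha=1/2,\\
K^{1-1/\alpha},&\alpha>1/2.
\end{cases}
\]
\end{prop}

\section{Unrestricted locations}\label{sec:line}

In this section $f=s_\alpha$, the locations range over $\R$ as in \cite{Lecestre}, and constants depend only on $\alpha$.

\subsection{Two components, one of them known}

Let $P_{\lambda,z}$ have density $(1-\lambda)s_\alpha+\lambda s_\alpha(\cdot-z)$ and let $\mathscr C=\{P_{\lambda,z};\ \lambda\in[0,1],\ z\in\R\}$. This is the model of Theorem 7 in \cite{Lecestre}.

\begin{theorem}\label{th:two}
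For $n\ge16$, we have $R_n(\mathscr C)\asymp\log\log n/n$ if $\alpha<1/2$, and $R_n(\mathscr C)\asymp\log n/n$ if $\alpha\ge1/2$.
\end{theorem}

Although $\mathscr C$ has only two parameters, its minimax risk is never of order $1/n$.

\subsection{Four components or more}

Let $\Q_K(\R)$ be the set of all mixtures of at most $K$ translates of $s_\alpha$.

\begin{theorem}\label{th:four}
For every $\alpha\in(0,1)$ and $4\le K\le\sqrt n$, we have $R_n(\Q_K(\R))\asymp K\log n/n$. For $\alpha\ge1/2$ this also holds for $K\in\{2,3\}$.
\end{theorem}

For $\alpha<1/2$ this logarithm is caused by the jumps of $s_\alpha$. Two light components whose supports barely overlap create a narrow bump at an unknown place, while two heavy components mask their poles. For $\alpha<1/2$ and $K\in\{2,3\}$ we have not determined the order of $nR_n(\Q_K(\R))$, which lies between $\log\log n$ and $\log n$.

\appendix

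\section{Geometry of the model}

We first collect some elementary facts. Let $g(x)=|x|^{-\alpha}e^{-|x|}$. In both cases of Assumption \ref{hyp},
\begin{equation}\label{eq:dec}
f=c_fg+f_1,\qquad c_f>0,\qquad f_1\text{ of bounded variation on }\R,
\end{equation}
because near the origin $f_1$ is $|x|^{-\alpha}$ times a Lipschitz function vanishing at $0$. Hence, for $0<t\le1$, the variation of $f$ on $\{|x|\ge t\}$ is at most $Ct^{-\alpha}$, and $\|f-f(\cdot-t)\|_1\lesssim t^{1-\alpha}$.

Let $J=[-r,L+r]$, with $r=(1-L)/2$ in case (a) and $r=L+1$ in case (b). For $\Lambda\in\G_\infty$, let $\omega^\Lambda(x)=1+\int|x-z|^{-\alpha}\Lambda(dz)$. We omit the superscript when it is clear. Almost everywhere,
\begin{equation}\label{eq:pw}
p_\Lambda\lesssim\omega^\Lambda\ \text{ on }\R,\qquad p_\Lambda\asymp\omega^\Lambda\ \text{ on }J .
\end{equation}
Set $\chi_j(x)=(1+2^j|x|)^{-2}$. We have $1\le\omega_0\le2$, $\omega_j\le\omega$ and, for $i\le j$,
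\begin{gather}
\omega_i\le\omega_j\le2^{\alpha(j-i)}\omega_i,\qquad \omega_j(x)\le(1+2^j|x-y|)^\alpha\,\omega_j(y),\label{eq:w1}\\
\int\chi_j(x-y)\,\omega(x)\,dx\lesssim2^{-j}\omega_j(y),\qquad \int\frac{\chi_j(x-y)}{\omega(x)}\,dx\lesssim\frac{2^{-j}}{\omega_j(y)}.\label{eq:w2}
\end{gather}
All these inequalities but the last are linear in $\Lambda$, and are checked directly for a Dirac mass. The last one follows from $\omega\ge\omega_j$ and (\ref{eq:w1}).

\subsection*{Proof of Theorem \ref{th:formula}}

Write $\nu=G-G'$, $b_{jk}=\nu(\varphi_{jk})$ and $H=F_G-F_{G'}$. The function $H$ vanishes outside $[0,L]$. If $v$ has bounded variation, then $v*\nu=H*dv$ almost everywhere, so that
\begin{equation}\label{eq:bv}
\|v*\nu\|_2\le\mathrm{Var}(v)\,\|H\|_2 .
\end{equation}

\begin{lemma}\label{lem:LP}
If $\Lambda\in\G_\infty$ and $\int(g*\nu)^2/\omega^\Lambda<\infty$, then $\int(g*\nu)^2/\omega^\Lambda\asymp\En_\Lambda(\nu)$.
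\end{lemma}

\begin{lemma}\label{lem:Haar}
Let $H_i$ be obtained by averaging $H$ on the dyadic intervals of length $2^{-i}$. Then
\[
\|H\|_2^2\asymp\sum_{j,k}2^{-j}b_{jk}^2,\qquad \|H-H_i\|_2^2\le\sum_{j>i}\sum_k2^{-j}b_{jk}^2 .
\]
\end{lemma}

The integral in Lemma \ref{lem:LP} is finite if $\alpha<1/2$, since then $g\in L_2$. It is also finite if $\Lambda=(G+G')/2$, since then $|g*\nu|\le2\omega^\Lambda$. By (\ref{eq:w1}), $\gamma^\Lambda_{jk}\ge2^{j\alpha-j-1}$. In either situation, (\ref{eq:dec}), (\ref{eq:pw}), (\ref{eq:bv}) and the two lemmas therefore give
\begin{equation}\label{eq:centre}
\|H\|_2^2+\int_J\frac{(p_G-p_{G'})^2}{p_\Lambda}\lesssim\En_\Lambda(\nu).
\end{equation}

\emph{Outside $J$.} In case (b), $|p_G-p_{G'}|(x)\le\|H\|_1\operatorname{ess\,sup}_{z\in[0,L]}|f'(x-z)|$ for $x\notin J$. Hence, for every $\Lambda\in\G_\infty$,
\begin{equation}\label{eq:tail}
\int_{J^c}\frac{(p_G-p_{G'})^2}{p_\Lambda}\lesssim\|H\|_2^2 .
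\end{equation}
In case (a) we claim that
\begin{equation}\label{eq:edge}
\int_{J^c}\big(\sqrt{p_G}-\sqrt{p_{G'}}\big)^2\asymp\Bd(G,G').
\end{equation}
The function $\zeta(y)=s_\alpha(1-y)$ is smooth and positive on $[0,L+r]$. For $y$ in this interval,
\[
p_G(y-1)=\int_{[0,y]}\zeta(y-z)\,G(dz)=\zeta(0)F_G(y)+\int_0^y\zeta'(y-z)F_G(z)\,dz .
\]
Let $V=F_G+F_{G'}$ and $U(y)=(p_G-p_{G'})(y-1)$. Then $(p_G+p_{G'})(y-1)\asymp V(y)$ and $|U(y)|\lesssim|H(y)|+\int_0^y|H|$. By Gronwall's lemma, we also have $|H(y)|\lesssim|U(y)|+\int_0^y|U|$. Since $V$ is non-decreasing and $U=H=0$ where $V=0$, the Cauchy--Schwarz inequality yields
\[
\int_0^{L+r}\frac{U^2}{V}\asymp\int_0^{L+r}\frac{H^2}{V}\asymp\int_0^L\big(\sqrt{F_G}-\sqrt{F_{G'}}\big)^2 .
\]
This accounts for the part $[-1,-r)$ of $J^c$. The part $(L+r,L+1]$ is symmetric, and both densities vanish on the rest. This proves (\ref{eq:edge}).

As $h^2(P_G,P_{G'})\asymp\int(p_G-p_{G'})^2/(p_G+p_{G'})$, the upper bound of the theorem follows from (\ref{eq:centre})--(\ref{eq:edge}), and so does $\Bd(G,G')\lesssim h^2(P_G,P_{G'})$.

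\emph{The lower bound.} Let $\Lambda=(G+G')/2$ and $h=h(P_G,P_{G'})$. By Lemma \ref{lem:LP}, (\ref{eq:dec}), (\ref{eq:pw}) and (\ref{eq:bv}),
\[
\sum_{j,k}2^{j\alpha-j}b_{jk}^2\lesssim\En_\Lambda(\nu)\lesssim h^2+\|H\|_2^2 .
\]
It remains to show that $\|H\|_2\lesssim h$. Otherwise there is a sequence of pairs $(G,G')$ along which $h/\|H\|_2\to0$. By the last display and Lemma \ref{lem:Haar}, $\|H-H_i\|_2^2\lesssim2^{-i\alpha}\|H\|_2^2$ along this sequence. So a subsequence of $H/\|H\|_2$ converges in $L_2$ to a function $H^*$ of norm one, supported in $[0,L]$. The Fourier transforms satisfy $|t\hat H(t)\hat f(t)|\le\|p_G-p_{G'}\|_1\le2\sqrt2\,h$, and $\hat f$ does not vanish near $0$. Thus the entire function $\widehat{H^*}$ vanishes on an interval, and $H^*=0$, a contradiction.\qed

\subsection*{Proof of Proposition \ref{prop:entropy}}

Let $\beta=1-2\alpha>0$. We say that positive numbers $(\gamma_{jk})$ are \emph{admissible} if $\gamma_{jk}\le2^{-j\beta}$ and
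\begin{equation}\label{eq:adm}
\tfrac12\,2^{-(j-i)}\gamma_{il}\le\gamma_{jk}\le2\cdot2^{-\beta(j-i)}\gamma_{il}\qquad\text{whenever }i\le j,\ |x_{jk}-x_{il}|\le2^{1-i}.
\end{equation}
The family $\gamma_{jk}=2^{-j}$ is admissible. So is every $\gamma^\Lambda$, by (\ref{eq:w1}) and $3^\alpha<2$.

\begin{lemma}\label{lem:sparse}
Let $\bar G\in\G_K$, $0<\epsilon\le1$, and let $d\ge2$ be an integer. There is a set $\mathcal D$ of nodes, with at most $C_d\min\{2^j,\,K,\,\sqrt K2^{-j\beta/2}/\epsilon\}$ nodes of each level $j$, which has the following property. For every $G\in\G_K$ there is $S\subset\mathcal D$ with $|S|\le C_dK$ such that, for every admissible $\gamma$, the numbers $b_{jk}=(G-\bar G)(\varphi_{jk})$ satisfy
\[
\sum_{(j,k)\notin S}\gamma_{jk}b_{jk}^2\le C2^{-\beta d}\Big(\epsilon^2+\sum_{j,k}\gamma_{jk}b_{jk}^2\Big).
\]
\end{lemma}

Fix an element $P_{\bar G}$ of the set to be split, and an integer $d$ to be chosen below. To each element $P_G$ we attach a code. Let $\Lambda(G)=(G+\bar G)/2$. By Theorem \ref{th:formula},
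\[
\En_{\Lambda(G)}(G-\bar G)+\Bd(G,\bar G)\lesssim\epsilon^2 .
\]

\emph{First part of the code.} We record the set $S$ of Lemma \ref{lem:sparse} and, for $(j,k)\in S$, the integer $m_{jk}\ge0$ defined by
\[
2^{m_{jk}-1}\le\omega_j^{\Lambda(G)}(x_{jk})\big/\omega_j^{\bar G}(x_{jk})<2^{m_{jk}} .
\]
Take an interval $I\subset[0,L]$ of length $(L\wedge1)2^{-j}$ whose points are within $2^{1-j}$ of $x_{jk}$. Since $P_G(I)\le2P_{\bar G}(I)+4\epsilon^2$, (\ref{eq:pw})--(\ref{eq:w2}) give
\[
\omega^G_j(x_{jk})\lesssim2^jP_G(I)\lesssim\omega^{\bar G}_j(x_{jk})+2^j\epsilon^2 .
\]
Hence $m_{jk}\le C+\log_2(1+2^j\epsilon^2)$. Put $a=K^{\alpha-1}/\epsilon$ and $s=2^j/K$, so that $2^j\epsilon^2\le s/a^2$. The number of possible triples $(j,k,m_{jk})$ with $(j,k)\in\mathcal D$ is at most
\[
C_dK\sum_{s\in\{2^j/K;\,j\ge0\}}\min\{s,1,as^{-\beta/2}\}\big[1+\log(1+s/a^2)\big]\le C_dK\log^2(16\vee a).
\]
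Indeed, for $a\ge1$ there are $O(1+\log a)$ terms with $1\le s\le a^{2/\beta}$, each of order at most $1+\log a$, and the other terms decay geometrically. For $a<1$ the sum is at most $Ca^{2/(2+\beta)}\log(e/a)\le C$. As we select at most $C_dK$ triples, this part of the code takes at most $\exp[C_dK\log\log(16\vee a)]$ values.

\emph{Second part.} The first part determines $\tilde\gamma_{jk}=2^{-m_{jk}}\gamma^{\bar G}_{jk}$ on $S$, and $\tilde\gamma_{jk}\le\gamma_{jk}^{\Lambda(G)}\le2\tilde\gamma_{jk}$. The vector $(\tilde\gamma_{jk}^{1/2}b_{jk})_{(j,k)\in S}$ lies in the Euclidean ball of radius $C\epsilon$. We split this ball into at most $\exp(C_dK)$ cells of diameter at most $2^{-d}\epsilon$, and record the cell.

\emph{Third part, in case (a) only.} The distribution functions $\sqrt{F_G}$ and $1-\sqrt{1-F_G}$ define two elements of $\G_K$. We code each of them in the same way, relative to the same transform of $\bar G$, with the fixed weights $2^{-j}$. No integer $m_{jk}$ is needed. By Lemma \ref{lem:Haar}, the corresponding weighted sums of squares are at most $C\Bd(G,\bar G)\lesssim\epsilon^2$.

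Suppose now that $G$ and $G'$ have the same code, and let $\Lambda=(G+G'+\bar G)/3$. We have $\gamma^\Lambda\le\frac32\min(\gamma^{\Lambda(G)},\gamma^{\Lambda(G')})$. Using the common cell on $S$ and Lemma \ref{lem:sparse} outside $S$, and likewise for the third part, we get
\[
\En_\Lambda(G-G')+\Bd(G,G')\le C2^{-\beta d}\epsilon^2 .
\]
Write $p,p',\bar p$ for the densities of $P_G,P_{G'},P_{\bar G}$. Where $p+p'\le\bar p/32$, we have $(\sqrt p-\sqrt{p'})^2\le\bar p/32\le(\sqrt{\bar p}-\sqrt p)^2/8$. Elsewhere $(\sqrt p-\sqrt{p'})^2\le11(p-p')^2/p_\Lambda$. We use these bounds and (\ref{eq:centre}) on $J$, and (\ref{eq:tail}) or (\ref{eq:edge}) on $J^c$. This gives
\[
h^2(P_G,P_{G'})\le\epsilon^2/8+C2^{-\beta d}\epsilon^2,
\]
which is at most $\epsilon^2/4$ for a suitable $d=d(f,L)$.\qed

\subsection*{Proof of Proposition \ref{prop:approx}}

Define $F_{G'}$ by rounding $\arcsin\sqrt{F_G}$ down to a multiple of $\pi/(2K)$. Then $G'\in\G_K$, $\Bd(G,G')\lesssim K^{-2}$ and $\|F_G-F_{G'}\|_\infty\le\pi/(2K)$. The numbers $b_{jk}=(G-G')(\varphi_{jk})$ satisfy $|b_{jk}|\le\pi/K$ and $\sum_k|b_{jk}|\le2$. For $\Lambda=(G+G')/2$ we have $\omega_j(x_{jk})\ge1\vee(2^{j\alpha}|b_{jk}|/4)$. Therefore
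\[
\En_\Lambda(G-G')\lesssim\sum_{j\ge0}2^{j(2\alpha-1)}\min\Big\{\frac{2^j}{K^2},\frac1K,2^{-j\alpha}\Big\}
\lesssim K^{2\alpha-2}+\frac1K\sum_{K\le2^j\le K^{1/\alpha}}2^{j(2\alpha-1)}+K^{1-1/\alpha},
\]
and the result follows from Theorem \ref{th:formula}.\qed

\section{Main results}

\subsection*{Proof of Theorem \ref{th:oracle}}

Write $D_K=D_n(K)$. We claim that, for every probability $\bar Q$ and every $x\ge1$,
\begin{equation}\label{eq:count}
\big|\{Q\in\N_K;\ h(\bar Q,Q)\le x\eta_K\}\big|\le(4x)^{CD_K}.
\end{equation}
If $\alpha<1/2$, we have $K^{\alpha-1}/\epsilon\le(K_n/K)^{3/2}$ for $\epsilon\ge\sqrt{K/n}$. We apply Proposition \ref{prop:entropy} at most $\log_2(4x)$ times, until the diameters are at most $\eta_K$. Each piece then contains at most one point of $\N_K$. If $\alpha\ge1/2$, rounding weights and locations to grids of mesh $n^{-C}$ shows that $|\N_K|\le n^{CK}$.

The rest is the classical argument for nets, see \cite{Birge,BB}, and it uses only (\ref{eq:count}). As $n\eta_K^2=D_K\ge1$,
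\[
\sum_{Q\in\N_K}e^{-nh^2(\bar Q,Q)/768}\le\sum_{m\ge1}\big[(4m)^Ce^{-(m-1)^2/768}\big]^{D_K}\le e^{C_1D_K}.
\]
Set $\kappa_0=24(C_1+1)$. By Proposition 3 of \cite{BB}, for any probability $P$ and any densities $q,q'$,
\[
\int\psi\big(\sqrt{q'/q}\big)dP\le4h^2(P,Q)-\tfrac38h^2(P,Q'),\qquad
\int\psi^2\big(\sqrt{q'/q}\big)dP\le3\sqrt2\big[h^2(P,Q)+h^2(P,Q')\big].
\]
Let $\ell(Q)=\mathbf h^2(\mathbf P^*,Q)$ and fix $\bar Q\in\N$. Using $e^x\le1+x+x^2$ on $[-1,1]$ and $3\sqrt2/24\le3/16$, we get
\[
\E\exp\frac{\mathbf T(\bar q,q)-5\ell(\bar Q)+\ell(Q)/8}{24}\le e^{-[\ell(\bar Q)+\ell(Q)]/384}\le e^{-nh^2(\bar Q,Q)/768}.
\]
We multiply by $e^{-\mathrm{pen}(q)/24}$ and sum over $\N$. The total is at most $\sum_Ke^{-K}\le1$. By Markov's inequality, with probability at least $1-e^{-\xi}$,
\[
\mathbf T(\bar q,q)-\mathrm{pen}(q)\le5\ell(\bar Q)-\ell(Q)/8+24\xi\qquad\text{for all }Q\in\N .
\]
Let $B=5\ell(\bar Q)+\mathrm{pen}(\bar q)+24\xi$. Since $\mathbf T$ is antisymmetric, on this event
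\[
\ell(\hat P)/8-B\le\mathbf T(\hat p,\bar q)-\mathrm{pen}(\bar q)+\mathrm{pen}(\hat p)\le\mathbf\Upsilon(\hat p)\le\mathbf\Upsilon(\bar q)\le B .
\]
Thus $\ell(\hat P)\le16B$. We conclude by noting that $\min_{\N_K}\ell\le2\mathbf h^2(\mathbf P^*,\Q_K)+2D_K$.\qed

\subsection*{Proof of Theorem \ref{th:minimax}}

For $K\le K_n$, the upper bound follows by integrating Theorem \ref{th:oracle}. For $K>K_n$ we use the order $\lfloor K_n\rfloor$. By Proposition \ref{prop:approx}, its squared approximation error is at most $CD_n(K_n)/n$ in each of the three cases.

For the lower bound we may assume that $n\ge n_0(f,L)$, because $R_n$ is non-increasing in $n$. Let $\Phi(p,q)=p\log(p/q)-p+q$ for $p,q\ge0$. This function is convex and homogeneous, hence subadditive, and
\[
\Phi(p,q)\le\frac{(p-q)^2}{q},\qquad\Phi(p,q)\le q-p\ \text{ if }p\le q,\qquad\Phi(q+v,q)\le v\log\Big(1+\frac vq\Big).
\]
We use the following form of Fano's inequality.

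\begin{lemma}\label{lem:Fano}
Let $T$ be a set of cardinality $N\ge N_0=2^{16}$, let $M\ge1$, and let $P_\theta$, $\theta\in T^M$, belong to a model $\Q$. Assume that, for some integrable $q\ge0$ and all $\theta,\theta'$,
\begin{equation}\label{eq:Fano}
h^2(P_\theta,P_{\theta'})\ge c\sigma^2\,|\{i;\ \theta_i\ne\theta_i'\}|,\qquad\int\Phi(p_\theta,q)\le CM\sigma^2 .
\end{equation}
If $8Cn\sigma^2\le\log N$, then $R_n(\Q)\ge cM\sigma^2/32$.
\end{lemma}

Given $M$, let $\Delta$ be the largest power of $2$ not exceeding $1\wedge(L/(2M+4))$, so that $\Delta\asymp1/M$. Let $y_1<\dots<y_M$ be consecutive multiples of $\Delta$ with $[y_1,y_M+\Delta]\subset[L/4,3L/4]$. Below, $c_0$ is a small constant. The constants in (\ref{eq:Fano}) will not depend on it, and $n_0$ is chosen after it.

\medskip\noindent\emph{Case 1: $\alpha<1/2$ and $K\ge4$.} Recall that $\beta=1-2\alpha$. Take
\[
M=\Big\lfloor\frac{K\wedge K_n}4\Big\rfloor,\quad N=N_0+\Big\lfloor\log_4\frac n{M^{3-2\alpha}}\Big\rfloor,\quad T=\{2^{-l-1}\Delta;\ 1\le l\le N\},\quad\sigma^2=\frac{c_0\log N}n .
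\]
Set $\Omega(t)=1+t^{-\alpha}/M$ and $\lambda(t)=\sigma\sqrt{t^{-\beta}\Omega(t)}$. Note that $\Omega(\Delta)\lesssim1$ and that $\Omega(t)\le(s/t)^\alpha\Omega(s)$ for $t\le s$. Define
\[
G_0=\frac{\delta_0+\delta_L}4+\frac1{2M}\sum_{i=1}^M\delta_{y_i},\qquad G_\theta=G_0+\sum_{i=1}^M\lambda(\theta_i)\big(\delta_{y_i+\theta_i}-\delta_{y_i}\big).
\]
For $t\in T$ we have $\lambda(t)^2\lesssim\sigma^2M^\beta2^N\le c_04^NM^\beta/n\lesssim c_0M^{-2}$. For $c_0$ small, $G_\theta$ is therefore a probability with at most $2M+2\le K$ atoms.

Suppose that $\theta_i=t>\theta_i'$. The node with $x_{jk}=y_i+t$ and $2^{-j}=t/2$ satisfies $(G_\theta-G_{\theta'})(\varphi_{jk})=\lambda(t)$. For $\Lambda=(G_\theta+G_{\theta'})/2$,
\[
\omega_j(x_{jk})\lesssim\Omega(t)+\frac1M\sum_{m=1}^M(m\Delta)^{-\alpha}\lesssim\Omega(t).
\]
This node contributes at least $c\sigma^2$ to $\En_\Lambda(G_\theta-G_{\theta'})$. So Theorem \ref{th:formula} gives the first part of (\ref{eq:Fano}).

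For the second part, take $q=p_{G_0}$. We have $\int(p_\theta-q)^2/q\lesssim\En_{G_0}(G_\theta-G_0)$. On $J$ this is (\ref{eq:centre}). On $J^c$ it follows from (\ref{eq:tail}) in case (b). In case (a) it follows from (\ref{eq:bv}) with $v=f\ind_{|x|>r}$, since $q\ge c$ almost everywhere on $[-1,L+1]$.

Consider a single term $\lambda(t)(\delta_{y_i+t}-\delta_{y_i})$ and a level with $s=2^{-j}\le\Delta$. At most four nodes have a non-zero coefficient.
\begin{itemize}
\item If $s\ge t$, the coefficients are at most $\lambda(t)t/s$ in absolute value, and $\gamma^{G_0}_{jk}\lesssim s^\beta/\Omega(s)$. The contribution is at most $C\sigma^2(t/s)^{1+\alpha}$.
\item If $s<t$, they are at most $\lambda(t)$ in absolute value, and $\gamma^{G_0}_{jk}\lesssim s^\beta/\Omega(t)$. The contribution is at most $C\sigma^2(s/t)^\beta$.
\end{itemize}
At these levels each $\varphi_{jk}$ sees at most three of the $M$ terms, so together they contribute at most $CM\sigma^2$. If $2^{-j}>\Delta$, each coefficient is bounded by $CM\max_{t\in T}t\lambda(t)\lesssim\sigma M^{1/2-\alpha}$, and level $j$ contributes at most $CM\sigma^2(2^j/M)^{2\alpha}$. Hence $\En_{G_0}(G_\theta-G_0)\lesssim M\sigma^2$. Lemma \ref{lem:Fano} gives
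\[
R_n(\Q_K)\gtrsim M\log N/n\gtrsim D_n(K\wedge K_n)/n .
\]

\noindent\emph{Case 2: $\alpha<1/2$ and $K\in\{2,3\}$.} We repeat this construction with $M=\Delta=1$, $y_1=0$ and $G_0=\delta_0$. The set $T$ now consists of the powers of $2$ in $[n^{-1-\alpha/2},n^{-1}]$, so that $N\asymp\log n$. We have $\lambda(t)^2\le2\sigma^2t^{\alpha-1}\le1$ for large $n$. The separation bound and the bound on $\En_{G_0}$ are unchanged. Take $q=p_{G_0}$ on $J$ and $q=\max_\theta p_\theta$ on $J^c$. The integral over $J$ is treated as before, and for large $n$,
\[
\int_{J^c}\Phi(p_\theta,q)\le2\sum_{t\in T}\lambda(t)\int_{J^c}|f(x-t)-f(x)|\,dx\lesssim\sum_{t\in T}t\lambda(t)\lesssim\sigma n^{-(1+\alpha)/2}\le\sigma^2 .
\]
Lemma \ref{lem:Fano} gives $R_n(\Q_2)\gtrsim\log\log n/n$.

\medskip\noindent\emph{Case 3: $\alpha\ge1/2$.} Define $\lambda$ and $\sigma$ by
\[
\sigma^2=\lambda^{1/\alpha}=\frac{c_0\log n}n\ \text{ if }\alpha>\frac12,\qquad\lambda^2=\frac{c_0}n,\ \ \sigma^2=\lambda^2\log\frac1\lambda\ \text{ if }\alpha=\frac12 .
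\]
Let $M=(K-1)\wedge\lfloor c_1/\lambda\rfloor$, where $c_1=c_1(L)$ is small enough to ensure $M\lambda\le1/2$ and $\Delta\ge4\lambda$. Then $M\gtrsim K\wedge K_n$. Let $W=\lambda^{1/\alpha-(1-\alpha)}$, which is at most $\lambda/2$ for large $n$ because $\alpha+1/\alpha>2$. Let $\tau$ be the largest power of $2$ not exceeding $\lambda^{1/\alpha-(1-\alpha)/2}$, and let $N=\lfloor W/\tau\rfloor$, so that $\log N\asymp\log n$. For $\theta\in\{1,\dots,N\}^M$, set $z_i=y_i+\theta_i\tau$ and
\[
G_\theta=(1-M\lambda)\delta_0+\lambda\sum_{i=1}^M\delta_{z_i}.
\]

If $\theta_i\ne\theta_i'$, every node with $x_{jk}=z_i$ and $\lambda^{1/\alpha}\le2^{-j}\le\tau$ satisfies $(G_\theta-G_{\theta'})(\varphi_{jk})=\lambda$. For such a node and $\Lambda=(G_\theta+G_{\theta'})/2$,
\[
\omega_j(x_{jk})\lesssim1+\lambda2^{j\alpha}+\lambda\sum_{m=1}^M(m\Delta)^{-\alpha}\lesssim1 .
\]
These nodes contribute at least $c\lambda^2\sum_j2^{j(2\alpha-1)}\asymp\sigma^2$. By Theorem \ref{th:formula}, the first part of (\ref{eq:Fano}) holds.

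For the second part, let $\tilde f(x)=\ind_{|x|>\lambda}\max_{1\le m\le N}f(x-m\tau)$ and
\[
q=(1-M\lambda)f+\lambda\sum_{i=1}^M\tilde f(\cdot-y_i).
\]
The intervals $J_i=[y_i-\lambda,y_i+\lambda]$ are disjoint, and $(1-M\lambda)f\ge c$ on each of them. By the properties of $\Phi$,
\[
\Phi(p_\theta,q)\le\sum_{i=1}^M\ind_{J_i}\,\lambda f(\cdot-z_i)\log\Big(1+\frac{\lambda f(\cdot-z_i)}c\Big)+\lambda\sum_{i=1}^M\ind_{J_i^c}\big[\tilde f(\cdot-y_i)-f(\cdot-z_i)\big].
\]
After the change of variable $x=z_i+\lambda^{1/\alpha}y$, each term of the first sum has an integral at most
\[
C\lambda^{1/\alpha}\int_{|y|\le2\lambda^{1-1/\alpha}}|y|^{-\alpha}\log(1+|y|^{-\alpha})\,dy\lesssim\sigma^2 .
\]
The variation of $f$ on $\{|x|\ge\lambda/2\}$ is at most $C\lambda^{-\alpha}$. Hence the second sum, with its factor $\lambda$, has an integral at most $CM\lambda W\lambda^{-\alpha}=CM\lambda^{1/\alpha}\lesssim M\sigma^2$. As $n\sigma^2\asymp c_0\log n$, Lemma \ref{lem:Fano} applies for $c_0$ small and gives $R_n(\Q_K)\gtrsim(K\wedge K_n)\log n/n$.\qed

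\section{Unrestricted locations}

\subsection*{Proof of Theorem \ref{th:two}}

For $K=2$ and $L=1/2$, the distributions used in Cases 2 and 3 above belong to $\mathscr C$. This gives the lower bounds. The upper bound $C\log n/n$ is Theorem 1 of \cite{Lecestre}. It remains to prove the upper bound for $\alpha<1/2$. For $Z\subset\R$, let $\mathscr C(Z)=\{P_{\lambda,z};\ \lambda\in[0,1],\ z\in Z\}$.

Let $Z\subset[1/2,\infty)$ be a closed interval of length at most $1/16$. We show that every subset of $\mathscr C(Z)$ of diameter at most $\epsilon$ splits into at most $C$ sets of diameter at most $\epsilon/2$. Let $z$ and $z+t$ belong to $Z$, with $t\ge0$, and write $\varrho(\lambda,\lambda')=|\arcsin\sqrt\lambda-\arcsin\sqrt{\lambda'}|$. First,
\begin{equation}\label{eq:lam}
h(P_{\lambda,z},P_{\lambda',z})\lesssim\varrho(\lambda,\lambda')\lesssim h(P_{\lambda,z},P_{\lambda',z+t}).
\end{equation}
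The left inequality follows from convexity. For the right one, call $h$ the distance on the right. The interval $[-1,-1/2]$ gives $|\sqrt{1-\lambda}-\sqrt{1-\lambda'}|\lesssim h$. The interval $(z+1,z+t+1)$ gives $\lambda't\lesssim h^2$. Then $[z+3/4,z+1]$ gives $|\sqrt\lambda-\sqrt{\lambda'}|\lesssim h+t\sqrt{\lambda'}\lesssim h$.

Second, for $t>0$ and $a=t+(1-z)_+$,
\begin{equation}\label{eq:z}
h^2(P_{\lambda,z},P_{\lambda,z+t})\asymp\lambda t+\frac{\lambda t^2}{a^{1+\alpha}}+\min\Big\{\lambda t^{1-\alpha},\frac{\lambda^2t^{1-2\alpha}}{1-\lambda}\Big\}.
\end{equation}
The three lower bounds are obtained by integrating over the $x$ such that $x-z$ lies in $(1,1+t)$, in $[5a/4,3a/2]$ and in $[2t,3t]$ respectively. For the upper bound, the points covered by only one of the two translates contribute at most $C\lambda t$. Among the points covered by both, those with $x>1$ contribute at most
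\[
C\lambda\int_{y>1-z}\big(|y|^{-\alpha/2}-|y-t|^{-\alpha/2}\big)^2dy\lesssim\lambda t^2a^{-1-\alpha}.
\]
Those with $x\le1$ contribute at most the same integral taken over $\R$, that is $C\lambda t^{1-\alpha}$. Since both densities exceed $c(1-\lambda)$ there, they also contribute at most
\[
\frac{C\lambda^2}{1-\lambda}\int\big(|y|^{-\alpha}-|y-t|^{-\alpha}\big)^2dy\lesssim\frac{\lambda^2t^{1-2\alpha}}{1-\lambda}.
\]

If $[z,z+t]$ is replaced by a subinterval of length at most $t/m$, the right-hand side of (\ref{eq:z}) is multiplied by at most $Cm^{-(1-2\alpha)}$. For the middle term, this is seen by treating $1-z\ge2t$ and $1-z<2t$ separately. Now take a subset of $\mathscr C(Z)$ of diameter at most $\epsilon$, and an element $P_{\lambda_0,z_0}$ of it. By (\ref{eq:lam}), all its weights satisfy $\varrho(\lambda,\lambda_0)\lesssim\epsilon$, and the infimum and supremum $z_\pm$ of its locations satisfy $h(P_{\lambda_0,z_-},P_{\lambda_0,z_+})\lesssim\epsilon$. Cutting the range of $\arcsin\sqrt\lambda$ and the interval $[z_-,z_+]$ into a bounded number of equal parts proves the claim.

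We now build the estimator. Let $X$ be the first of $X_1,\dots,X_{\lfloor n/2\rfloor}$ with $|X|\ge2$, and let $Z=[-3,3]\cup[X-1,X+1]$. If there is no such observation, let $Z=[-3,3]$. The true location lies in $Z$, unless $|z|>3$ and none of these observations comes from the second component. Hence
\[
\E\,h^2(P_{\lambda,z},\mathscr C(Z))\le\lambda(1-\lambda)^{\lfloor n/2\rfloor}\lesssim1/n .
\]
Up to reflections, $\mathscr C(Z)$ is a union of boundedly many models of the kind just studied and of $\mathscr C([0,1/2])$. Proposition \ref{prop:entropy} applies to the latter with $K=2$ and $L=1/2$. So a maximal $\sqrt{D/n}$-separated subset of $\mathscr C(Z)$ satisfies (\ref{eq:count}) with $D=\log\log n$ in place of $D_K$. The proof of Theorem \ref{th:oracle}, applied conditionally on $Z$ to this net and to the remaining observations, gives a risk of order at most $\log\log n/n$.\qed

\subsection*{Proof of Theorem \ref{th:four}}

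The upper bound is Theorem 1 of \cite{Lecestre}, the translation family having VC-index at most $10$. For $\alpha\ge1/2$ the lower bound follows from Theorem \ref{th:minimax}, since $K_n\gtrsim\sqrt n$. Let $\alpha<1/2$ and let $n$ be large. For a small $\eta>0$, let $N=\lfloor\eta^{-1/2}\rfloor$ and, for $1\le m\le N$,
\[
G_m=\big(\tfrac12-\eta\big)(\delta_{-3/2}+\delta_{3/2})+\eta\,\delta_{-1+m\eta}+\eta\,\delta_{1+(m-1)\eta}.
\]
Define $G_0$ in the same way with the light atoms at $\pm1$, and let $p_m=s_\alpha*G_m$. Almost everywhere on $[-1/2,1/2]$,
\[
p_0(x)=\eta\,s_\alpha(1-|x|)\asymp\eta,\qquad p_m=p_0\big(1+\ind_{[(m-1)\eta,\,m\eta]}\big)\big(1+O(\sqrt\eta)\big).
\]
On $\{1/2<|x|\le5/2\}$ we have $p_0\ge c$ almost everywhere, all the densities vanish for $|x|>5/2$, and $\|p_m-p_0\|_2\le4\eta\|s_\alpha\|_2$. Therefore $\int(p_m-p_0)^2/p_0\lesssim\eta^2$. Integrating over $[(m-1)\eta,m\eta]$ also gives $\int(\sqrt{p_m}-\sqrt{p_{m'}})^2\gtrsim\eta^2$ for $m\ne m'$.

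Let $M=\lfloor K/4\rfloor$, $p_\theta=M^{-1}\sum_{i=1}^Mp_{\theta_i}(\cdot-6i)$ and $q=M^{-1}\sum_{i=1}^Mp_0(\cdot-6i)$. The $M$ blocks have disjoint supports, so (\ref{eq:Fano}) holds with $\sigma^2=\eta^2/M$. Take $\eta^2=c_0M\log n/n$. Since $M\le\sqrt n$, we have $\log N\gtrsim\log n$, and Lemma \ref{lem:Fano} gives the result for $c_0$ small.\qed

\section{Lemmas}

\subsection*{Proof of Lemma \ref{lem:LP}}

The argument is of the type used for the $\varphi$-transform of Frazier \& Jawerth \cite{FJ}. On any interval, the mean of $x\mapsto|x-z|^{-\alpha}$ is at most $C$ times its infimum. By integration in $z$, the same holds for $\omega$. Hence the product of the means of $\omega$ and $1/\omega$ on any interval is at most $C$. In other words, $1/\omega$ is an $A_2$ weight with a constant independent of $\Lambda$.

Let $m_0$ be smooth and even, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $i\ge1$, let $m_i(t)=m_0(2^{-i}t)-m_0(2^{1-i}t)$. Put $u=g*\nu$, define $u_i$ by $\hat u_i=m_i\hat u$, and write $\|\cdot\|$ for the norm of $L_2(1/\omega)$. The weighted Littlewood--Paley theorem \cite{Kurtz} states that, for $u\in L_2(1/\omega)$,
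\[
\|u\|^2\asymp\sum_{i\ge0}\|u_i\|^2,
\]
with constants depending only on $m_0$ and on a bound for the $A_2$ constant. Let $E_j=\sum_k\gamma_{jk}b_{jk}^2$. We have to show that $\sum_i\|u_i\|^2\asymp\sum_jE_j$.

We have $\hat g(t)=2\Gamma(1-\alpha)\,\mathrm{Re}\,(1+\mathrm it)^{\alpha-1}\asymp(1+|t|)^{\alpha-1}$, and its derivative of order $l$ is at most $C_l(1+|t|)^{\alpha-1-l}$ in absolute value. Define even functions $A_i$ and $B_i$ by $\hat A_i=m_i\hat g$ and $\hat B_i=(m_{i-1}+m_i+m_{i+1})/\hat g$, with $m_{-1}=0$. For $i\ge2$, $\hat B_i$ vanishes near $0$, so that $B_i=\tilde B_i''$ for a Schwartz function $\tilde B_i$. Two integrations by parts give
\[
|A_i|+4^{-i}|A_i''|\lesssim2^{i\alpha}\chi_i,\qquad|B_i|\lesssim2^{i(2-\alpha)}\chi_i,\qquad|\tilde B_i|\lesssim2^{-i\alpha}\chi_i .
\]
We shall also use the bound $\sum_k\chi_i(x-x_{jk})\lesssim2^{(j-i)_+}$.

\emph{Bound on $\|u_i\|$.} We have $u_i=A_i*\nu$. The function $z\mapsto A_i(x-z)$ is the uniform limit of its piecewise linear interpolants on the grids $2^{-j}\mathbb Z$, $j\ge i$. The first interpolant is $\sum_kA_i(x-x_{ik})\varphi_{ik}$. The difference between those of levels $j$ and $j-1$ is a combination of the $\varphi_{jk}$ whose coefficients are bounded by second differences of $A_i$ with step $2^{-j}$. Hence
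\[
|u_i(x)|\lesssim\sum_{j\ge i}2^{i\alpha}4^{i-j}\sum_k|b_{jk}|\,\chi_i(x-x_{jk}).
\]
By the Cauchy--Schwarz inequality, (\ref{eq:w2}) and (\ref{eq:w1}), the squared norm of the $j$-th term is at most
\[
C\,4^{i\alpha}\,16^{i-j}\,2^{j-i}\sum_k\frac{2^{-i}b_{jk}^2}{\omega_i(x_{jk})}\lesssim2^{-(2+\alpha)(j-i)}E_j .
\]
The inequalities of Minkowski and Young give $\sum_i\|u_i\|^2\lesssim\sum_jE_j$.

\emph{Bound on $E_j$.} The Fourier transform of $B_i*u_i$ is $m_i\hat\nu$. Since $\varphi_{jk}$ is continuous with compact support, it follows that $b_{jk}=\sum_ib^i_{jk}$, where $b^i_{jk}=\int u_i\,(B_i*\varphi_{jk})$. For $i\le j+1$ we use the bound on $B_i$. For $i\ge j+2$ we use the bound on $\tilde B_i$ and $\varphi_{jk}''=2^j(\delta_{x_{j,k-1}}-2\delta_{x_{jk}}+\delta_{x_{j,k+1}})$. In both cases,
\[
|B_i*\varphi_{jk}(x)|\lesssim2^{i(1-\alpha)-|i-j|}\sum_{|l-k|\le1}\chi_i(x-x_{jl}).
\]
By (\ref{eq:w1}), $\omega_i(x_{jl})\lesssim2^{\alpha(i-j)_+}\omega_j(x_{jk})$ for $|l-k|\le1$. The Cauchy--Schwarz inequality and (\ref{eq:w2}) then give
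\[
\gamma_{jk}(b^i_{jk})^2\lesssim2^{(1-2\alpha)(i-j)-2|i-j|+\alpha(i-j)_+}\sum_{|l-k|\le1}\int\chi_i(x-x_{jl})\frac{u_i(x)^2}{\omega(x)}\,dx .
\]
The sum over $k$ is at most $C2^{-(1+\alpha)(i-j)}\|u_i\|^2$ if $i\ge j$, and at most $C2^{-(2-2\alpha)(j-i)}\|u_i\|^2$ if $i\le j$. The inequalities of Minkowski and Young give $\sum_jE_j\lesssim\sum_i\|u_i\|^2$.\qed

\subsection*{Proof of Lemma \ref{lem:Haar}}

The number $b_{jk}=-\int H\varphi_{jk}'$ is the jump of $H_j$ at $x_{jk}$. The functions $V_0=H_0$ and $V_j=H_j-H_{j-1}$, $j\ge1$, are orthogonal and sum to $H$. We have $\|V_j\|_2^2=\frac12\sum_{k\text{ odd}}2^{-j}b_{jk}^2$ for $j\ge1$, and $\|V_0\|_2^2\lesssim\sum_kb_{0k}^2$ because $H$ vanishes outside $[0,L]$. This gives the upper bounds on $\|H\|_2$ and $\|H-H_i\|_2$. Conversely, for $i\le j$, the function $V_i$ is constant on dyadic intervals of length $2^{-i}$, so that $\|V_i-V_i(\cdot-2^{-j})\|_2^2\le4\cdot2^{i-j}\|V_i\|_2^2$. Therefore
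\[
\Big(\sum_k2^{-j}b_{jk}^2\Big)^{1/2}=\|H_j-H_j(\cdot-2^{-j})\|_2\le2\sum_{i\le j}2^{(i-j)/2}\|V_i\|_2,
\]
and Young's inequality concludes.\qed

\subsection*{Proof of Lemma \ref{lem:sparse}}

Write $\nu=G-\bar G$ and $\En=\sum_{j,k}\gamma_{jk}b_{jk}^2$.

\emph{Step 1: the list $\mathcal D$.} This step uses the positivity of $G$, but not its number of atoms. For an atom $z$ of $\bar G$, let $\mu_i(z)=\bar G([z-2^{1-i},z+2^{1-i}])$. Call a node $(i,l)$ \emph{heavy} if $\varphi_{il}(z)>0$ for some atom $z$ of $\bar G$ with $2^{-i\beta}\mu_i(z)^2>\epsilon^2/K$, and \emph{light} otherwise.

For a heavy node, $\bar G$ gives a mass larger than $\epsilon2^{i\beta/2}/\sqrt K$ to the interval of centre $x_{il}$ and radius $3\cdot2^{-i}$. A point belongs to at most seven such intervals of level $i$. So the number of heavy nodes of level $i$ is at most
\[
\min\big\{L2^i+2,\ 2K,\ 7\sqrt K2^{-i\beta/2}/\epsilon\big\}.
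\]
If $\varphi_{il}(z)>0$, then $\bar G(\varphi_{il})\le\mu_i(z)$. As $\mu_i(z)$ is non-increasing in $i$, summing a geometric series for each atom gives
\begin{equation}\label{eq:light}
\sum_{(i,l)\text{ light}}2^{-i\beta}\,\bar G(\varphi_{il})^2\lesssim\epsilon^2 .
\end{equation}

For $j\ge d$, the \emph{parent} of the node $(j,k)$ is the node $(j-d,l)$ for which $x_{j-d,l}$ is closest to $x_{jk}$, ties being broken to the left. Let $\mathcal D$ consist of the nodes of level less than $d$ and of the children of heavy nodes. A node has at most $2^d$ children, so $\mathcal D$ has the announced size.

The sum of the functions $\varphi_{jk}$ over the children of $(i,l)$ is at most $1$, and it vanishes where $\varphi_{il}<1/4$. Hence
\[
\sum_{\text{children}}|b_{jk}|\le4(G+\bar G)(\varphi_{il})\le4|b_{il}|+8\bar G(\varphi_{il}).
\]
We square this, apply (\ref{eq:adm}), sum over the light nodes and use (\ref{eq:light}). We obtain
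\begin{equation}\label{eq:outD}
\sum_{(j,k)\notin\mathcal D}\gamma_{jk}b_{jk}^2\le C2^{-\beta d}(\En+\epsilon^2).
\end{equation}

\emph{Step 2: isolated nodes.} Let $Z$ be the union of the supports of $G$ and $\bar G$, so that $|Z|\le2K$. If $\varphi_{jk}$ vanishes on $Z$, then $b_{jk}=0$. For each other node, choose $z\in Z$ with $\varphi_{jk}(z)>0$. Call the node \emph{crowded} if $j<d$, or if some $z'\in Z$ satisfies
\[
2^{-j-d}<|z'-z|<2^{-j+d+2}.
\]
Otherwise call it \emph{isolated}.

Let $(j,k)$ be isolated and let $Y=\{y\in Z;\ |y-z|\le2^{-j-d}\}$. For $i=j\pm d$, let $\mathcal K_i$ be the set of $l$ such that $\varphi_{il}$ does not vanish identically on $Y$. It has at most four elements. These functions, as well as $\varphi_{jk}$, vanish on $Z\setminus Y$. Since $\sum_l\varphi_{il}=1$ and $\varphi_{jk}$ is piecewise linear on the grid of level $j+d$, we have the identity
\[
b_{jk}=\varphi_{jk}(z)\sum_{l\in\mathcal K_{j-d}}b_{j-d,l}+\sum_{l\in\mathcal K_{j+d}}\big[\varphi_{jk}(x_{j+d,l})-\varphi_{jk}(z)\big]\,b_{j+d,l}.
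\]
Indeed, the first term is $\varphi_{jk}(z)\nu(Y)$ and the second is $\int_Y[\varphi_{jk}-\varphi_{jk}(z)]\,d\nu$. The brackets in the second sum are at most $2^{1-d}$ in absolute value. All these nodes are close enough to $(j,k)$ for (\ref{eq:adm}) to apply, and we get
\[
\gamma_{jk}b_{jk}^2\le C2^{-\beta d}\sum_{l\in\mathcal K_{j-d}}\gamma_{j-d,l}b_{j-d,l}^2+C2^{-d}\sum_{l\in\mathcal K_{j+d}}\gamma_{j+d,l}b_{j+d,l}^2 .
\]
A given node $(i,l)$ appears on the right for at most eight isolated nodes. To see this, fix $y\in Z$ with $\varphi_{il}(y)>0$. Whenever $(i,l)$ appears, $y$ belongs to the corresponding set $Y$, so that $j=i\pm d$ and $|x_{jk}-y|<2^{1-j}$. Consequently
\begin{equation}\label{eq:iso}
\sum_{(j,k)\text{ isolated}}\gamma_{jk}b_{jk}^2\le C2^{-\beta d}\En .
\end{equation}

\emph{Step 3: crowded nodes.} We count them with nested nets, as is done for well-separated pair decompositions \cite{HM}. Let $(Z_i)_{i\in\mathbb Z}$ be a non-decreasing sequence of subsets of $Z$, each $Z_i$ being maximal with mutual distances at least $2^{-i}$. Every point of $Z$ but one enters this sequence at a finite index.

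Let $(j,k)$ be crowded with $j\ge d$, and let $z,z'$ be as in the definition. They lie within $2^{-j-d-1}$ of two points $y,y'$ of $Z_{j+d+1}$, and $0<|y-y'|<2^{-j+d+3}$. So $y$ and $y'$ do not both belong to $Z_{j-d-3}$. One of them therefore enters at an index in $(j-d-3,j+d+1]$, and it lies within $2^{-j+d+3}$ of $x_{jk}$. A point of $Z$ can play this role for at most $C_d$ nodes. Hence there are at most $C_dK$ crowded nodes.

We take for $S$ the set of crowded nodes in $\mathcal D$. The lemma follows from (\ref{eq:outD}) and (\ref{eq:iso}).\qed

\subsection*{Proof of Lemma \ref{lem:Fano}}

A Hamming ball of radius $M/2$ in $T^M$ has at most $2^MN^{M/2}$ points. So there is $\Theta\subset T^M$ with $|\Theta|\ge N^{M/4}$ whose points differ pairwise in more than $M/2$ coordinates. Let $Q$ be the probability with density $q/\int q$. Since $\log x\le x-1$, the Kullback--Leibler divergence of $P_\theta$ from $Q$ is at most $\int\Phi(p_\theta,q)$. For $\theta$ uniform on $\Theta$, the mutual information between $\theta$ and the sample is thus at most $(M\log N)/8$. By Fano's inequality, any estimator of $\theta$ errs with probability at least $1/4$. We apply this to the $\theta$ for which $P_\theta$ is closest to a given estimator of the distribution. When it errs, the squared Hellinger loss is at least $cM\sigma^2/8$.\qed

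\end{document}
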